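# On the Memory Cost of Decisiveness and Caution in Iterative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kötzing, Ma and Stephan proved that every iterative learner can be made decisive, cautious and weakly monotone. We show that the first two properties cannot be had at a polynomial cost in memory. Memory is the length of the hypothesis as a function of the length $\ell$ of the longest datum. We construct a class of finite languages which is learnt conservatively by storing a single datum, while every decisive or cautious iterative learner needs memory $2^{\Omega(\sqrt\ell)}$. The class is given by an asymmetric relation between data of equal length. For all recursive relations of this kind we prove a matching upper bound $2^{O(\sqrt\ell)}$, which drops to $O(\ell)$ on fat texts and on one-one texts. In contrast, every total iterative learner with finite memory $b(\ell)$ can be made weakly monotone and non-U-shaped with memory $O(b(\ell)+\ell)$.

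## 1 Introduction

In *language learning in the limit* [Gol67], a learner reads a list of the elements of an unknown set and has to settle on a description of this set. An *iterative* learner [Wie76] computes each hypothesis from the preceding one and the current datum. For example, suppose that the data are players, and that each language consists of one player together with everybody this player beats. A learner can hold one player and exchange it whenever a player turns up whom it does not beat. Once the right player has appeared, it is held for ever.

This learner has good reasons for each update, but it may take up again a player it has already dropped. Several constraints have been proposed to describe sensible updates. A learner is called

- *conservative* if it keeps its hypothesis until the data contradict it [Ang80],
- *weakly monotone* if its conjectures do not lose elements until the data contradict them [Jan91],
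- *non-U-shaped* if it never gives up a correct conjecture [BCMSW08],
- *decisive* if it never comes back to a language it has given up [OSW82], and
- *cautious* if it never conjectures a proper subset of an earlier conjecture [OSW86].

Case and Moelius [CM08] showed that non-U-shapedness does not reduce the power of iterative learners. Jain, Kötzing, Ma and Stephan [JKMS16, Theorem 10] extended this to weak monotonicity, decisiveness and caution. Kötzing and Seidel [KS20] transferred these equalities to learners which use finitely many memory states on each text. None of these results limits the size of the memory, and the learner of [JKMS16] codes a growing list of past data into its hypothesis. Since the purpose of iterative learning is to save memory, one would like the transformations to keep a small memory small. We determine for which of the four constraints this is possible.

Our main result, Theorem 4, is that it is impossible for decisiveness and for caution. The learner of the example above is total and conservative, uses a one-one class preserving hypothesis space and needs $\ell+1$ bits on data of length $\ell$. For a suitable, polynomial-time decidable, choice of who beats whom, every decisive or cautious iterative learner needs $2^{\sqrt\ell/3}$ bits for all large $\ell$. This holds in every hypothesis space, even for non-recursive learners. Update constraints are in part meant to hinder the coding of data in hypotheses [JKMS16]. Here they force a superpolynomial amount of coding on a class which otherwise needs none.

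The square root in the exponent is the right order for such examples: by Theorem 7, memory $2^{O(\sqrt\ell)}$ suffices whenever the relation is recursive and relates only data of equal length. Theorem 9 shows that the other two constraints are cheap. For total learners with finite memory, weak monotonicity and non-U-shapedness cost only a constant factor and $O(\ell)$ further bits.

The size of a learner's long-term memory was studied by Freivalds, Kinber and Smith [FKS95]. Measuring it against the longest datum follows Jain, Luo and Stephan [JLS12]. Closest to our question are the results of Kinber [Kin94] and of Kinber and Stephan [KS95], who found memory gaps, some of them exponential, between different monotonicity requirements. The gaps below separate constraints which, for iterative learners, all have the same learning power. Classes induced by tournaments were used by Simon [Sim22] in the theory of teaching.

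Sections 2 and 3 fix the notation. Section 4 proves the lower bound and Section 5 the matching upper bound. Section 6 treats weak monotonicity, and Section 7 treats fat texts and one-one texts.

## 2 Mathematical Preliminaries

We identify $\mathbb N$ with the binary strings in length-lexicographic order and write $|x|$ for the length of $x$. A tuple $(x_1,\dots,x_n)$ is coded by a string of length $\Theta(\sum_i(|x_i|+1))$. The size of a set $A$ is $\operatorname{card}(A)$, and $\subset$ denotes proper inclusion. Sequences are indexed from $0$ and concatenated by juxtaposition, and $\sigma[i]$ consists of the first $i$ entries of $\sigma$. A finite set written inside a sequence stands for its ascending listing.

An *automaton* consists of a finite set of states and a total deterministic transition function. We write $q\cdot w$ for the state reached from $q$ on the word $w$.

A *hypothesis space* is a uniformly r.e. family $(H_e)_{e\in\mathbb N}$. The part of $H_e$ enumerated within $s$ steps is $H_{e,s}$, and we assume $H_{e,s}\subseteq\{0,\dots,s\}$.

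## 3 Learning Criteria

We use the criteria of [JKMS16]. The *content* of a sequence is the set of its entries other than the pause symbol $\#$. A *text* for $L$ is an infinite sequence with content $L$. It is *fat* if each element of $L$ occurs infinitely often, and *one-one* if each occurs once.

An iterative learner $M$ consists of an initial hypothesis $M(\emptyset)$ and a partial recursive update function $M(e,x)$. Each learner may choose its own hypothesis space. We write $M^*(\sigma)$ for the hypothesis after reading $\sigma$ and call $M$ *total* if $M^*$ is total. The learner *learns* $L$ if, on each text for $L$, its hypotheses are defined and converge to an $e$ with $H_e=L$.

Let $p(i)=M^*(T[i])$. The constraints require the following for all $i\le j\le k$ and all texts $T$ for languages in the class to be learnt.

$$\begin{aligned}
\mathbf{Consv}:&\quad \operatorname{content}(T[i+1])\subseteq H_{p(i)}\Rightarrow p(i+1)=p(i);\\
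\mathbf{WMon}:&\quad \operatorname{content}(T[j])\subseteq H_{p(i)}\Rightarrow H_{p(i)}\subseteq H_{p(j)};\\
\mathbf{NUSh}:&\quad H_{p(i)}=H_{p(k)}=\operatorname{content}(T)\Rightarrow H_{p(j)}=H_{p(i)};\\
\mathbf{Dec}:&\quad H_{p(i)}=H_{p(k)}\Rightarrow H_{p(j)}=H_{p(i)};\\
\mathbf{SDec}:&\quad H_{p(i)}=H_{p(k)}\Rightarrow p(j)=p(i);\\
\mathbf{Caut}:&\quad \text{not } H_{p(j)}\subset H_{p(i)}.
\end{aligned}$$

The constraint $\mathbf{SDec}$ is called *strong decisiveness*.

**Definition 1.** The *memory* $\operatorname{mem}_M(\ell)$ is the supremum of $|M^*(\sigma)|$ over all $\sigma$ in the domain of $M^*$ whose data have length at most $\ell$. We let $\mathbf{TxtIt}^{\rm poly}\delta\mathbf{Ex}$ consist of the classes learnt under the constraint $\delta$ by a total iterative learner with polynomially bounded memory.

## 4 A Lower Bound for Decisive and Cautious Learning

We begin by making the example of the introduction precise.

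**Definition 2.** An *orientation* is a recursive asymmetric relation $\lhd$ on $\mathbb N$ which relates only strings of equal length. It defines the finite languages $L_z=\{z\}\cup\{y\mid y\lhd z\}$ and the class $\mathcal L(\lhd)=\{\emptyset\}\cup\{L_z\mid z\in\mathbb N\}$.

**Proposition 3.** *For every orientation $\lhd$, the class $\mathcal L(\lhd)$ has a total conservative iterative learner with memory at most $\ell+1$ whose hypothesis space lists exactly the members of the class, each once.*

*Proof.* Let $H_0=\emptyset$ and $H_{z+1}=L_z$. These sets are distinct by asymmetry. The learner starts with $0$ and moves to $y+1$ whenever it reads a datum $y$ outside its conjecture. On a text for $L_z$, the conjecture before the first occurrence of $z$ is $\emptyset$ or some $L_y$ with $y\lhd z$. Neither contains $z$. So the learner moves to $L_z$ and stays there. □

**Theorem 4.** *There is a polynomial-time decidable orientation $\lhd$ with the following property. If an iterative learner $N$ learns $\mathcal L(\lhd)$ decisively or cautiously, then $\operatorname{mem}_N(\ell)\ge 2^{\sqrt\ell/3}$ for all sufficiently large $\ell$. This holds for every hypothesis space, and also if $N$ is not recursive.*

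Here is the idea of the proof. A learner has two ways to justify a new conjecture: it can remember what it has already conjectured, or it can know that the current datum is new. We build a tournament in which a small automaton can be made to forget, for one of many rounds, what was shown in that round. The class combines two copies of this tournament. The first copy makes the learner forget which data it has seen. The second then makes it forget which conjectures it has made.

Fix $d\ge6$ and put
$$k=2^d,\qquad m=k^4,\qquad t=k/16-2,\qquad V=\{0,1\}^d\times\{0,\dots,m-1\}^d .$$
The *round* of a vertex $u=(s,x)$ is $s$, and the $k$ rounds are ordered lexicographically. Let
$$\operatorname{cell}(u)=\{(s,y)\mid y_i=x_i\text{ for all }i\text{ with }s(i)=1\}.$$
The cells partition $V$. We define a tournament $\prec$ on $V$. Within one round, it is the lexicographic order. If $s<s'$, let $i$ be the first position where $s$ and $s'$ differ, and put
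$$(s',y)\prec(s,x)\ \text{ if }x_i=y_i,\qquad (s,x)\prec(s',y)\ \text{ if }x_i\ne y_i .$$
Intuitively, the vertex of the later round wins unless the earlier one has guessed the relevant coordinate.

The first lemma says that a word with few distinct letters can have the same effect as a word with all letters. Its proof uses a counting argument familiar from lower bounds for deterministic streaming algorithms (compare [CK16]).

**Lemma 5.** *Consider an automaton with at most $2^t$ states, a state $q$ and a nonempty linearly ordered set $P$ of at most $m^d$ letters. There are a word $w$ over $P$ with at most $k^2$ distinct letters and a set $U\subseteq P$ with $\operatorname{card}(U)\ge(1-\frac1{4k})\operatorname{card}(P)$ such that, for each $x\in U$, some word $\beta$ satisfies:*

- *$q\cdot\beta=q\cdot w$ and $\operatorname{content}(\beta)=P$;*
- *all letters before the first $x$ in $\beta$ are smaller than $x$.*

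*Proof.* For a state $p$, let $U_p$ be the set of letters which occur in some non-decreasing word of length $4kt$ over $P$ leading from $q$ to $p$. Every tuple in $P^{4kt}$ can be sorted, so it lies in some $U_p^{4kt}$. Hence $\operatorname{card}(P)^{4kt}\le 2^t\operatorname{card}(U_p)^{4kt}$ for some $p$. Put $U=U_p$ for this $p$. Its density in $P$ is at least $2^{-1/(4k)}\ge1-\frac1{4k}$. Let $w_0$ be one of the non-decreasing words of length $4kt$ leading from $q$ to $p$.

Next consider any state $q'$ and any nonempty $P'\subseteq P$. For a state $r$, let $Y_r$ be the set of letters occurring in some word over $P'$ which leads from $r$ to $r$. For each word $h$ of length $t$ over $P'$, some power of $h$ leads from $q'$ to a state $r_h$ which is fixed by a positive power of $h$. Thus $h\in Y_{r_h}^t$. Counting as before gives an $h$ with $\operatorname{card}(Y_{r_h})\ge\operatorname{card}(P')/2$. The state $r_h$ is reached from $q'$ by a word with at most $t$ distinct letters. By appending loops, it is also reached by a word containing at least half of $P'$.

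Apply this repeatedly, starting from $p$ and taking for $P'$ the letters not covered so far. As $m^d=2^{4d^2}$, at most $4d^2+1\le4k$ steps are needed. We obtain words $w_1,w_2$ with $p\cdot w_1=p\cdot w_2$, where $w_1$ has at most $4kt$ distinct letters and $w_2$ has content $P$.

Let $w=w_0w_1$, which has at most $8kt\le k^2$ distinct letters. For $x\in U$, let $\beta$ be a non-decreasing word from $q$ to $p$ which contains $x$, followed by $w_2$. □

The next lemma is the heart of the proof. Each letter now carries a value from a set $A$. The automaton forgets the value shown on the whole cell of some vertex $u$, although all vertices shown in other rounds lose against $u$.

**Lemma 6.** *Let $A$ be finite and nonempty, and let $B\subseteq V$ have density at least $7/8$. Consider an automaton over $V\times A$ with at most $2^t$ states, and a state $q_0$. There are a vertex $u\in B$, a state $p$ and a set $A'\subseteq A$ of density at least $7/8$ such that, for each $a\in A'$, some word $\alpha\beta\gamma$ leads from $q_0$ to $p$ and satisfies:*

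(a) *for each letter $(u',a')$ of $\alpha$ or $\gamma$, we have $u'\prec u$ and the rounds of $u'$ and $u$ differ;*

(b) *$\operatorname{content}(\beta)=\operatorname{cell}(u)\times\{a\}$, and $u'\prec u$ for each letter $(u',a)$ before the first $(u,a)$ in $\beta$.*

*Proof.* Let $\lambda$ assign a number below $m$ to each binary string of length less than $d$. For each round $s$ put
$$u_s=\big(s,(\lambda(s[0]),\dots,\lambda(s[d-1]))\big),\qquad P_s=\operatorname{cell}(u_s).$$
A *plan* is a map $f$ from the rounds to $A$. The *run* of $(\lambda,f)$ starts in $q_0$ and goes through the rounds in ascending order. In round $s$ we apply Lemma 5 to the current state and the letters $P_s\times\{f(s)\}$, ordered by $\prec$. We always make the same choice for the same state and letter set. This gives a word $w_s$ and a set $U_s\times\{f(s)\}$, and the automaton reads $w_s$.

Call $(\lambda,f)$ *good* if

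1. $u_s\in U_s$ for all $s$;
2. whenever $s(i)=0$, no vertex occurring in $w_s$ has $i$-th coordinate $\lambda(s[i])$;
3. $u_s\in B$ for at least $k/2$ rounds $s$.

Fix $f$ and choose $\lambda$ uniformly at random. The cell $P_{s'}$ depends only on the values $\lambda(\nu)$ for which $\nu1$ is a prefix of $s'$. So $P_s$, $w_s$ and $U_s$ depend only on the values $\lambda(\nu)$ for which $\nu1$ is a prefix of some $s'\le s$. If $s(i)=0$, then $\lambda(s[i])$ is not among these values, because every round extending $s[i]1$ is greater than $s$. Given these values, $u_s$ is therefore uniformly distributed on $P_s$.

It follows that condition 1 fails with probability at most $k\cdot\frac1{4k}=\frac14$, and condition 2 with probability at most $kd\cdot k^2/m=d/k\le\frac14$. Each $u_s$ is uniformly distributed in its round, so the expected number of rounds with $u_s\notin B$ is at most $k/8$. By Markov's inequality, condition 3 fails with probability at most $\frac14$.

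By averaging, we can fix a $\lambda$ which is good with at least a quarter of all plans. Then there is a state $p$ such that the set $\Phi$ of plans which are good with $\lambda$ and whose run ends in $p$ has density at least $2^{-t-2}=2^{-k/16}$. Let $A_s=\{f(s)\mid f\in\Phi\}$. The product of the densities of the sets $A_s$ is at least $2^{-k/16}$. By condition 3 there is thus a round $s$ with $u_s\in B$ for which $A_s$ has density at least $2^{-1/8}>7/8$. Put $u=u_s$ and $A'=A_s$.

Given $a\in A'$, take $f\in\Phi$ with $f(s)=a$. Let $\alpha$ and $\gamma$ be the words read in its run before and after round $s$. By condition 1 and Lemma 5, we can replace $w_s$ by a word $\beta$ satisfying (b) without changing the state reached.

To check (a), let $u'$ occur in $w_{s'}$ with $s'\ne s$, and let $i$ be the first position where $s$ and $s'$ differ. The $i$-th coordinate of $u$ is $\lambda(s[i])=\lambda(s'[i])$.

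- If $s'>s$, then $s'(i)=1$. Since $u'\in P_{s'}$, the $i$-th coordinates of $u'$ and $u$ agree, so $u'\prec u$.
- If $s'<s$, then $s'(i)=0$. By condition 2 the $i$-th coordinates differ, so again $u'\prec u$. □

*Proof of Theorem 4.* For each $d\ge6$ let $Z_d=(V\times V\times\{0,1\})\cup\{\top_d\}$. We code its elements in the obvious way by strings of length $\ell_d=8d^2+2d+2$. Put $(u',v',c')\lhd(u,v,c)$ iff one of the following holds:

(i) $u'\prec u$ and the rounds of $u'$ and $u$ differ;

(ii) $u'\in\operatorname{cell}(u)$ and $v'\prec v$;

(iii) $u'=u$, $v'=v$ and $c'<c$.

In addition, put $z\lhd\top_d$ for every triple $z\in Z_d$. No other strings are related. The cases (i), (ii) and (iii) concern disjoint kinds of unordered pairs, and each is asymmetric. So $\lhd$ is an orientation, and it is decidable in polynomial time.

Let $J_u$ be the set of triples $(u',v',c')$ satisfying (i), and $I_{u,v}$ the set of those satisfying (i) or (ii). For $z_0=(u,v,0)$ and $z_1=(u,v,1)$ we have
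$$L_{z_0}=I_{u,v}\cup\{z_0\}\ \subset\ L_{z_1}=I_{u,v}\cup\{z_0,z_1\},\qquad\text{and also}\qquad L_{\top_d}=Z_d.$$

Suppose that $N$ learns $\mathcal L(\lhd)$ and outputs at most $2^t$ different hypotheses on sequences over $Z_d\cup\{\#\}$. It is defined on all these sequences, since it learns $Z_d$. We show that $N$ is neither decisive nor cautious.

Regard these hypotheses as the states of an automaton over $Z_d$ with start state $N(\emptyset)$, in which reading $z$ means that $N$ reads $z$ followed by $2^t$ pauses. After so many pauses, $N$ has entered a cycle of its behaviour on pauses. As $N$ converges on every text for $L_z$, each word with content $L_z$ leads from the start state to an index for $L_z$.

*First step.* Let a letter $(u',a)\in V\times V$ act as a fixed listing of the triples $(u',v',c')$ with $v'\prec a$. Apply Lemma 6 to the start state with $A=B=V$, and obtain $u$ and $A'$. For each $v\in A'$, the word given by the lemma expands to a word consisting of all triples satisfying (ii) and some members of $J_u$. All these words lead to the same state. Append one fixed listing of $J_u$ to each of them. We get a single state $p$ which, for every $v\in A'$, is reached by a word $\sigma_v$ with content exactly $I_{u,v}$.

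*Second step.* Let a letter $(v',1)$ act as the word $(u,v',0)(u,v',1)$, and let a letter $(v',0)$ act as the empty word. Apply Lemma 6 to the state $p$, with the value set $\{0,1\}$ and with $B$ the set $A'$ of the first step. We obtain a vertex $v\in A'$ and a state $p'$. A subset of $\{0,1\}$ of density at least $7/8$ contains both values. With $z_0,z_1$ as above, the two words given by the lemma expand to words
$$\tau_0\qquad\text{and}\qquad\tau_1z_0z_1\rho$$
which both lead from $p$ to $p'$. By (a) and (b), the contents of $\tau_0$ and $\tau_1$ lie in $I_{u,v}$.

Now consider the word $\sigma_v\tau_1z_0z_1\rho\,z_0z_1$.

- Its prefix $\sigma_v\tau_1z_0z_1$ has content $L_{z_1}$, so it leads to an index for $L_{z_1}$.
- Its prefix $\sigma_v\tau_1z_0z_1\rho z_0$ leads to the same state as $\sigma_v\tau_0z_0$, that is, to an index for $L_{z_0}$.
- The whole word leads to the same state as $\sigma_v\tau_0z_0z_1$, that is, to an index for $L_{z_1}$.

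With its pauses, this word is an initial segment of a text for $Z_d$. On that text $N$ violates both decisiveness and caution.

Hence a decisive or cautious learner has more than $2^t$ hypotheses on data of length $\ell_d$, and one of them has length at least $t=2^{d-4}-2$. The largest $d$ with $\ell_d\le\ell$ is $\sqrt{\ell/8}-O(1)$. Since $\sqrt8<3$, the theorem follows. □

The proof also gives a statement about finite classes. For infinitely many $n$ there are $n$ finite languages which can be learnt iteratively with $n+1$ hypotheses, but decisively or cautiously only with $2^{2^{\Omega(\sqrt{\log n})}}$ hypotheses.

## 5 A Matching Upper Bound

Next we show that no orientation gives a better exponent than Theorem 4, up to a constant factor.

**Theorem 7.** *For every orientation $\lhd$, the class $\mathcal L(\lhd)$ has a total iterative learner with memory $2^{O(\sqrt\ell)}$ which is conservative, strongly decisive and cautious.*

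The learner keeps a few data which together rule out all its earlier conjectures. It may drop a datum only when later data have taken over this task. It sorts the data into nested windows in such a way that each new datum takes over almost all of the older tasks at its own level.

*Proof.* The learner conjectures $\emptyset$ until the first datum arrives. Let $\ell$ be the length of this datum and $X$ the set of strings of length $\ell$. Pauses and data outside $X$ are ignored. Extend $\lhd$ to a tournament on $X$ in some effective way. Let $K(y)$ consist of $y$ and all elements which lose against $y$, and let $K(R)=\bigcup_{r\in R}K(r)$. Thus $L_y\subseteq K(y)$, and for $x\ne y$ exactly one of $x\in K(y)$ and $y\in K(x)$ holds.

The learner stores a set $R$ of previously *accepted* data, initially empty. It accepts $y$ iff $y\notin R$ and $R\subseteq L_y$. Note that then $y\notin K(R)$. On accepting $y$ it conjectures $L_y$ and updates its memory, and otherwise it changes nothing. We will maintain:

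$(*)$ $R$ contains the last accepted datum, and $K(R)$ contains all accepted data.

This suffices. On a text for $L_z$ we always have $R\subseteq L_z$, so $z$ is accepted at its first occurrence. While $z$ is the last accepted datum, no element of $L_z$ is accepted. Hence the learner is correct and conservative.

Now suppose that $x$ is accepted before $y$. When $y$ arrives, $x\in K(r)$ for some $r\in R$, and $r\lhd y$. If $r\ne x$, then $r\in L_y\setminus L_x$. If $r=x$, then $y\in L_y\setminus L_x$. So no later conjecture is contained in an earlier one, which gives strong decisiveness and caution.

*The memory.* Let $D=\lceil\sqrt\ell\rceil+1$, $n=2^D$ and $\varepsilon=1/(10n^6)$. Then $\operatorname{card}(X)\le n^D$. There are *windows* $X=W_0\supseteq W_1\supseteq\dots\supseteq W_{D+1}$, and we will see that $W_{D+1}=\emptyset$. Each *level* $i\le D$ has a set $R_i$ of accepted data and some *records*. A record is a pair $(Q,R')$, where $R'$ is a set of accepted data and $Q\subseteq K(R')$. The set $R$ is the union of all sets $R_i$ and $R'$.

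Let $U_i=W_i\setminus K(R_i)$. Call $x$ *light at level $i$* if $\operatorname{card}(K(x)\cap U_i)\le\varepsilon\operatorname{card}(W_i)$.

To *open* $W_{i+1}$, choose for each record $(Q,R')$ at level $i$ at most $D^2n$ elements of $Q$ which meet every set $Q\setminus K(y)$, $y\in X$, of size greater than $\operatorname{card}(Q)/n$. A random choice fails with probability at most $2^{D^2}e^{-D^2}<1$, so such elements can be found by search. Let $S$ be the set of all chosen elements, and put
$$W_{i+1}=\{y\in U_i\mid y\text{ is light at level }i\text{ or }y\in K(S)\},\qquad R_{i+1}=\emptyset.$$
A window stays fixed until it is opened again. Initially $R_0=\emptyset$, there are no records, and $W_1,\dots,W_{D+1}$ are opened in turn.

When $y$ is accepted, its level is the largest $i$ with $y\in W_i$, and the following is done.

1. Add $y$ to $R_i$, and to each $R_h$ with $h<i$ such that $y$ is not light at level $h$.
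2. In each record at level $i$, replace $Q$ by $Q\setminus K(y)$.
3. For $i<h\le D$, create the record $(W_h\cap K(R_h),R_h)$ at level $h$. Then move all records of levels greater than $i$ to level $i$, and delete from their sets $Q$ the elements which are not light at level $i$.
4. Discard the records with $Q=\emptyset$, and open $W_{i+1},\dots,W_{D+1}$ in turn.

An element which is light at level $i$ stays so until $W_i$ is opened again. Hence the set $Q$ of a record at level $i$ consists of members of $W_i$ which are light at level $i$.

*Property $(*)$ holds.* We assign each accepted datum $x$ to a set containing it, either a set $W_i\cap K(R_i)$ or the set $Q$ of a record. At first this is $W_i\cap K(R_i)$ for the level $i$ of $x$. If step 3 turns that set into a record, $x$ is assigned to the record. If step 2 removes $x$ from its record at level $i$, it is assigned to $W_i\cap K(R_i)$, which contains it because $y\in R_i$.

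At any time, the windows up to the level of the assigned set have not been opened again since $x$ was accepted. Step 1 made $x$ light at all these levels. So step 3 never deletes $x$ from its record, and $(*)$ follows.

*Size bounds.* We argue by induction over the updates. Suppose that $y$ is accepted at level $i$, and consider the last opening of $W_{i+1}$. At that time $y$ was in $U_i$, but it was not put into $W_{i+1}$. So $y$ was not light at level $i$ and $y\notin K(S)$, whence $S\subseteq K(y)$. The records at level $i$ have not changed since then. By the choice of $S$, step 2 divides the size of each of their sets $Q$ by at least $n$. A record therefore survives step 2 at most $D$ times.

Label each record by the level at which it was created, and append $i$ to the label whenever the record is shrunk in step 2 or moved in step 3. Labels stay pairwise distinct. Indeed, an update at level $i$ appends $i$ to distinct labels, the new ones having length one and the old ones being longer, and the untouched labels end in numbers below $i$. The label of a surviving record is a non-increasing sequence over $\{0,\dots,D\}$ of length at most $2D+1$. So the number of records is at most $\binom{3D+2}{D+1}\le4n^3$, and $\operatorname{card}(S)\le4n^3\cdot D^2n\le8n^5$.

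If the set $Y$ of light elements of $U_i$ is nonempty, then some $y\in Y$ has $\operatorname{card}(K(y)\cap Y)\ge\operatorname{card}(Y)/2$. Hence $\operatorname{card}(Y)\le2\varepsilon\operatorname{card}(W_i)$. As the members of $S$ are light,
$$\operatorname{card}(W_{i+1})\le(2+8n^5)\,\varepsilon\operatorname{card}(W_i)\le\operatorname{card}(W_i)/n .$$
In particular, $W_{D+1}=\emptyset$.

Adding to $R_i$ a datum which is not light removes more than $\varepsilon\operatorname{card}(W_i)$ elements from $U_i$. Equally many leave $U_i$ between an opening of $W_{i+1}$ and the end of step 1 for the next datum of level $i$. Therefore $\operatorname{card}(R_i)\le2/\varepsilon$.

Finally, the windows and the sets $Q$ are stored by their definitions. The window $W_{i+1}$ is determined by $W_i$ and the sets $R_i$ and $S$ at the time of opening, so each window is described by $O(Dn^6)$ data. A set $Q$ is described by one window and one set $R_h$ for its creation, the same for each of at most $D$ moves, and at most $D$ data from step 2. Altogether $O(D^2n^9)$ data are stored, which takes $2^{O(\sqrt\ell)}$ bits. □

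## 6 Weakly Monotone and Non-U-Shaped Learning

We now turn to arbitrary classes, which may contain infinite languages. Three ideas are taken from [CM08, JKMS16]. A datum which a learner once would have ignored can be regarded as having occurred at that time. Long data can serve as time bounds. A hypothesis can wait for its successors before enumerating an element. The new point is that no list of past mind changes is kept.

Say that a learner $N$ *settles on* $L$ if, on each text for $L$, it converges to a hypothesis $p$ such that only finitely many hypotheses can be reached from $p$ by sequences over $L$, and all of them, including $p$, are indices for $L$. The next lemma makes such a learner weakly monotone by changing only the meaning of its hypotheses.

**Lemma 8.** *Let $N$ be a total iterative learner which ignores pauses and uses the hypothesis space $(H_p)$. There is a hypothesis space $(H'_p)$ in which $N$ is weakly monotone on all texts and learns every language on which it settles with respect to $(H_p)$.*

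*Proof.* We consider sets $F$ of pairs $(p,x)$ with $p$ in the range of $N^*$, and write $F_p=\{x\mid(p,x)\in F\}$. Call $F$ *closed* if
$$x\in F_p\quad\text{implies}\quad F_p\subseteq F_{N(p,x)}\ \text{ and }\ H_{p,x}\subseteq F_p .$$
Let $E_s$ consist of the pairs $(p,x)$ such that $p$ is output on one of the first $s$ finite sequences and $x\in H_{p,s}$.

Start with $F=\emptyset$ and attend to each pair $(p,x)$ at infinitely many stages $s$. At such a stage, replace $F$ by a closed set $F'$ with $F\cup\{(p,x)\}\subseteq F'\subseteq E_s$, if there is one. Let $H'_p$ be the union of the sets $F_p$ over all stages. The resulting set of pairs is closed, and $H'_p\subseteq H_p$. The first closure condition gives weak monotonicity, by induction along the text. The second shows that each $H'_p$ is finite or equal to $H_p$.

Let $N$ settle on $L$, let $p$ be its limit on a text for $L$, and let $R$ be the finite set of hypotheses reachable from $p$ by sequences over $L$. Given $x\in L$, choose $n$ so that $E=L\cap\{0,\dots,n\}$ contains $x$ and all finite sets $H'_r$ with $r\in R$.

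At every late stage $s$ we have $R\times E\subseteq E_s$, and $E\subseteq F_r$ for those $r\in R$ with $H'_r$ infinite. Then $F\cup(R\times E)$ is closed. Indeed, a set $F_r$ which changes becomes $E$, all its successors under elements of $E$ contain $E$, and $H_{r,y}\subseteq E$ for $y\in E$. The conditions for the unchanged sets remain true. So $(p,x)$ is eventually added, and $H'_p=L$. □

**Theorem 9.** *Let $M$ be a total iterative learner such that $\operatorname{mem}_M(\ell)$ is finite for all $\ell$. There is a total iterative learner $N$ with $\operatorname{mem}_N(\ell)=O(\operatorname{mem}_M(\ell)+\ell)$ which learns every language learnt by $M$, weakly monotonically and non-U-shapedly.*

A final hypothesis of $M$ may still react to finitely many elements of the target. For each subset of these we prepare a copy of $M$ which has read the subset in advance. When such elements arrive, we only switch between copies. To save memory, a new copy is started only when a datum is longer than everything stored so far.

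*Proof.* We may assume that $M$ ignores pauses. To achieve this, initially and after each datum let $M$ read pauses until a hypothesis repeats, and skip the pauses of the text. This terminates because the memory is finite. It preserves the memory bound and the languages learnt. Let $C(q)=\{x\mid M(q,x)=q\}$.

*The copies.* We define an auxiliary machine $G$ with states $g=(q,j,r_1,\dots,r_i)$ and initial state $(M(\emptyset),0)$. Given $g$, put $B=H_{q,j}\setminus C(q)$, list the subsets of $B$ canonically as $D_0=\emptyset,D_1,\dots,D_n$, and put $r_0=q$. Call $g$ *complete* if $i=n$. On a datum $x$, the first applicable rule is used.

1. If $x\notin C(q)$, go to $(M(q,x),0)$.
2. If $H_{q,|x|}\setminus C(q)\not\subseteq B$, go to $(q,|x|)$.
3. If $x\notin C(r_h)$ for some $h\le i$, take the least such $h$ and go to $(q,j,r_1,\dots,r_{h-1},M(r_h,x))$.
4. If $i<n$ and $|g|\le|x|$, append as $r_{i+1}$ the hypothesis which $M$ reaches from $q$ on $D_{i+1}$.

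Each rule changes the state. If no rule applies, the state is kept. Let $C_G(g)$ be the set of data for which this is the case.

If $G$ reaches $g$ on a sequence $\rho$, then
$$M^*(\rho)=q\quad\text{and, for }h\le i,\quad r_h=M^*(\rho D_h\rho_h)\text{ for some suffix }\rho_h\text{ of }\rho.\tag{1}$$
On data of length at most $\ell$ we have $j\le\ell$, so the elements of $B$ also have length at most $\ell$. Thus $q$ and $r_i$ have length at most $\operatorname{mem}_M(\ell)$. If $i\ge1$, rule 4 ensures that $(q,j,r_1,\dots,r_{i-1})$ has length at most $\ell$. Hence $|g|=O(\operatorname{mem}_M(\ell)+\ell)$.

Let $L$ be learnt by $M$, and run $G$ on a text for $L$. First $q$ converges, with $H_q=L$ and $L\setminus C(q)$ finite. Then $j$ converges, since rule 2 enlarges $B$. Once $r_1,\dots,r_{h-1}$ have converged, $r_h$ is never deleted. If it is present from some time on, then by (1) it follows $M$ on a text for $L$ and converges to an index for $L$. So $G$ converges to a state $g$, and $L\setminus C_G(g)$ is finite. If $L$ is infinite, rules 2 and 4 show that $L\subseteq B\cup C(q)$ and that $g$ is complete.

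*The learner.* The hypotheses of $N$ are triples $(g,m,S)$. A datum $y$ is *safe* if

- $y\in C_G(g)$, or
- $g$ is complete, $y\le m$ and $y\in B\cup C(q)$.

The set $S$ consists of safe data outside $C_G(g)$. It is stored with $m+1$ bits, and it is empty unless $g$ is complete. The triple denotes $H_{r_h}$, where $D_h=S\cap B$. Initially $g$ is the initial state of $G$, $m=0$ and $S=\emptyset$. Pauses are ignored.

On a datum $x$, the learner *restarts* if $x$ is not safe, or if $|x|>m$ and $H_{r_h,|x|}$ contains an element which is not safe. In a restart it feeds $x$ and then $S$ to $G$, replaces $m$ by $\max(m,|x|)$ and empties $S$. If it does not restart, it adds $x$ to $S$ in case $x\notin C_G(g)$, and otherwise feeds $x$ to $G$, which has no effect. Clearly $N$ is total and obeys the memory bound.

Consider a text for $L$, and suppose that $N$ restarts infinitely often. Then $G$ is fed a text for $L$ and converges to some $g$. Every later restart is of the second kind and increases $m$. So $L$ is infinite, and for large $m$ all elements of $L$ are safe. All $r_h$ are indices for $L$, so there are no further restarts, a contradiction.

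Hence $N$ converges to some $(g,m,S)$. Let $\rho$ be the sequence fed to $G$ until then. Let $T'$ be the rest of the text with the elements of $S$ replaced by pauses, so that $\operatorname{content}(T')\subseteq C_G(g)$. Consider any hypothesis $(g,m,S')$ with $S\subseteq S'\subseteq L$, and let $D_h=S'\cap B$. Then
$$\rho\,(S'\setminus B)\,D_h\,\rho_h\,T'$$
is a text for $L$. Since $S'\setminus B\subseteq C(q)$ and $C_G(g)\subseteq C(r_h)$, equation (1) shows that $M$ converges on it to $r_h$. So $(g,m,S')$ denotes $L$. In particular, $N$ learns $L$.

If $L$ is infinite, arbitrarily long data cause no restart at $(g,m,S)$, so all elements of $L$ are safe. Sequences over $L$ then lead only to the finitely many hypotheses $(g,m,S')$ just considered. If $L$ is finite, every hypothesis reachable from $(g,m,S)$ by a sequence over $L$ is the limit of $N$ on a text for $L$ ending in pauses, and is thus correct. There are finitely many of these by the memory bound. In both cases $N$ settles on $L$.

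Lemma 8 now makes $N$ weakly monotone. Suppose that $N$ then conjectures $L$ at some point of a text for $L$. By weak monotonicity each later conjecture contains $L$, and is therefore contained in the final conjecture, which is $L$. So $N$ is non-U-shaped. □

Without a memory bound, the constraints $\mathbf{NUSh}$, $\mathbf{WMon}$, $\mathbf{Dec}$ and $\mathbf{Caut}$ do not restrict iterative learning, and $\mathbf{Consv}$ and $\mathbf{SDec}$ are equally powerful [CM08; JKMS16, Theorem 10 and Corollary 9]. Proposition 3 and Theorems 4 and 9 decide which of these equalities survive a polynomial bound.

**Corollary 10.**

(a) $\mathbf{TxtIt}^{\rm poly}\mathbf{Ex}=\mathbf{TxtIt}^{\rm poly}\mathbf{NUShEx}=\mathbf{TxtIt}^{\rm poly}\mathbf{WMonEx}$.

(b) $\mathbf{TxtIt}^{\rm poly}\mathbf{ConsvEx}\not\subseteq\mathbf{TxtIt}^{\rm poly}\mathbf{DecEx}\cup\mathbf{TxtIt}^{\rm poly}\mathbf{CautEx}$.

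*In particular, for total learners with polynomial memory, decisiveness and caution are both restrictive, and conservative learnability does not imply strongly decisive learnability.*

## 7 Fat Texts and One-One Texts

The proof of Theorem 4 uses that a datum may be repeated but need not be. The gap disappears if either possibility is removed.

**Proposition 11.** *For every orientation $\lhd$, the class $\mathcal L(\lhd)$ is learnt from fat texts by a total, decisive and cautious iterative learner with memory $O(\ell)$. The same holds for one-one texts.*

*Proof.* Both learners conjecture $\emptyset$ until the first datum arrives. Let $\ell$ be its length.

On fat texts we use identification by enumeration [Gol67]. List the languages $L_z$ with $|z|=\ell$ by non-decreasing size. Start with the first, and move to the next one, if there is one, whenever a datum lies outside the current language. Each language before the target misses an element of the target, and this element recurs. So the target is reached, and it is never left. No later language in the list is contained in an earlier one.

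On one-one texts, simulate the learner of Proposition 3 and count the data up to $2^\ell$. Adopt its conjecture $L_z$ when the count equals $\operatorname{card}(L_z)$, and otherwise keep the previous language. The adopted languages have strictly increasing sizes, and the target is adopted when its last element arrives. □

By [JKMS16, Theorem 19], decisive or cautious iterative learners for one-one texts can be converted into such learners for all texts. Theorem 4 and Proposition 11 show that this conversion also cannot preserve polynomial memory.

## 8 Conclusion

Four constraints which cost iterative learners no learning power have very different costs in memory. For total learners with finite memory, weak monotonicity and non-U-shapedness need only a constant factor and $O(\ell)$ further bits. Decisiveness and caution can raise the memory from $\ell+1$ to $2^{\Omega(\sqrt\ell)}$, and for classes given by orientations the worst case is exactly $2^{\Theta(\sqrt\ell)}$.

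Two questions remain open. We do not know whether some other class, learnable with linear memory, forces decisive learners to use more than $2^{O(\sqrt\ell)}$ bits. We also do not know whether Theorem 9 holds for partial learners, since its proof may run $M$ on data from outside the target.
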